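\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}^d}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{The Width Needed to Avoid Spurious Local Minima\\ in Quadratic Networks with Many Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quadratic networks with a trainable output layer have spurious local minima at every width. For $d$ inputs and $M$ outputs, Kazemipour, Larsen and Druckmann proposed to avoid them by adding the squared input norm as a regressor and using $d$ neurons per output. We determine how far this can be reduced: for $d\ge3$, $d-1$ neurons per output exclude spurious local minima, and $d-2$ do not. The lower bound holds even for labels produced by one neuron, and the bad minimum traps gradient descent from an open set of initializations. No other small set of regressors does much better: with any $s$ fixed regressors, spurious minima occur at every width from $d$ to $M(d-4\lceil\sqrt s\rceil)$. Finally, we show that no width suffices for deep networks with the layerwise orthogonality penalty. This contradicts the deep theorem of that paper as stated.
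\end{abstract}

\section{Introduction}

A network can be wide enough to fit its data and still too narrow for local search to find the fit. Quadratic networks are one of the few nonlinear models in which both widths can be computed. With one output they are about equal, since both are close to the input dimension $d$. Much less is known when $M$ outputs share a hidden layer, although every inner layer of a deep network is of this kind.

Kazemipour, Larsen and Druckmann \cite{KLD} observed that trainable output weights create spurious local minima at every width. They proposed two remedies: the added regressor $\|x\|^2$, and an orthogonality penalty. Their guarantee for $M$ outputs asks for $Md$ neurons, and their deep architecture repeats this count in every layer. The count looks wasteful. It gives no credit for sharing neurons, and, as they point out, $\binom{d+1}{2}$ neurons can represent any number of outputs. We show that it can hardly be lowered. Our contributions are the following.

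\begin{enumerate}
\item \textbf{Neurons per Output:} Let $d\ge3$. The added-norm network of width $Mj$ is free of spurious local minima for all data if and only if $j\ge d-1$. So the count in \cite{KLD} can be improved by one neuron per output, and not by two. In particular, the required width grows linearly in $M$ long after the expressive power has stopped growing.

\item \textbf{Other Regressors:} Replace the norm by any $s$ fixed features, which may depend on the inputs. Spurious minima still occur at every width from $d$ to $M(d-4\lceil\sqrt s\rceil)$. For $M\ge2$, saving a constant fraction of the neurons therefore takes $\Omega(d^2)$ regressors. This is the order at which regressors can replace the hidden layer altogether.

\item \textbf{Deep Networks:} At every depth $L\ge2$, and at arbitrarily large widths, the penalized objective of \cite{KLD} can have one point that is a spurious local minimum for all large penalty strengths.
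\end{enumerate}

\textbf{Comparison to Previous Work} For one output, benign landscapes of quadratic networks are established in \cite{SJL,DL} with fixed output weights, and spurious valleys are excluded in \cite{VBB} with trainable ones. Arjevani et al.\ \cite{ABKPT} construct bad minima with basins of positive measure for polynomial networks with one output and no added regressor. Levin, Kileel and Boumal \cite{LKB} give obstructions to second-order guarantees for tensor parametrizations. We know of no earlier width lower bound for the added-norm model beyond the ones that come from expressivity.

Several of our tools have precedents. Splitting neurons to carry a critical point into a wider network goes back to Fukumizu and Amari \cite{FA}; we split across outputs. Placing the target a short distance along a normal direction is used for sums of squares by Blekherman et al.\ \cite{BSVZ}. Lemma~\ref{lem:subspaces} uses the rank strata and tangent spaces familiar from geometric rank \cite{KMZ,CM}. Rank-one test directions are standard in low-rank optimization and appear in \cite{SJL,DL,KLD}. To reach width $M(d-1)$ we replace them by directions built from Clifford matrices. The closest argument we know is that of Liu \cite{Liu}, who sums the curvature along four Pauli directions to find two-dimensional quantum codes.

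Section~\ref{sec:prelim} defines the model and gives the basic example. Section~\ref{sec:main} states the theorems and outlines their proofs. Complete proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Single-Layer Networks with Multivariate Outputs}

General notation is listed in Appendix~\ref{app:basic}. Neuron $i\le k$ has input weights $q_i\in\R^d$ and output weights $w_i\in\R^M$. Given fixed regressors $\phi_1,\dots,\phi_s:\R^d\to\R$, the $m$-th output and the loss are
\begin{equation}
f_m(x)=\sum_{i=1}^k w_{im}(q_i^Tx)^2+\sum_{r=1}^s\alpha_{mr}\phi_r(x),
\qquad
\cL_k(\theta)=\frac1{MN}\sum_{m=1}^M\sum_{n=1}^N\big(y_{mn}-f_m(x_n)\big)^2 .
\end{equation}
All of $\theta=(\alpha,w,q)$ is trained. The \emph{added-norm network} has $s=1$ and $\phi_1(x)=\|x\|^2$. With $Q=[q_1,\dots,q_k]$ and $\Lambda_m=\diag(w_{1m},\dots,w_{km})$, its outputs are the quadratic forms with matrices
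\[
\Phi(\theta)=\big(Q\Lambda_mQ^T+\alpha_mI\big)_{m=1}^M .
\]
A local minimum need not be strict, and it is \emph{spurious} if it is not global. The inputs are \emph{nondegenerate} if no nonzero quadratic form vanishes on all of them. This holds for $N\ge\binom{d+1}2$ generic inputs.

Let $\kappa(d,M)$ be the least $k_0$ such that, for all $k\ge k_0$ and all data, the added-norm network has no spurious local minimum.

\subsection{Previous Results on $\cL_k$}

Theorem E.1 of \cite{KLD} states that for $k\ge Md$, gradient descent from any absolutely continuous initialization almost surely reaches a global minimum of the added-norm loss. Its proof assigns $d$ neurons to each output and treats the resulting problems as independent. However, moving $q_i$ changes every output, so a local minimum of the joint loss need not be one of each subproblem. We do not use that theorem, and we prove our upper bound directly.

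Expressivity asks for much less. Given two symmetric matrices, one becomes positive definite after adding a multiple of $I$, and then a single congruence diagonalizes both. Also, $\binom{d+1}2$ matrices $qq^T$ span all symmetric matrices. So $\Phi$ is onto once $k\ge\min\{\lceil M/2\rceil d,\binom{d+1}2\}$.

\subsection{Local Minima of $\cL_k$}

\begin{example}\label{ex}
Let $M\ge1$ and $1\le j\le d-2$. Take the $4j$ inputs $\pm\sqrt j\,e_a+e_b$ with $a\le j$ and $b\in\{d-1,d\}$. Give every output the label $(e_d^Tx)^2$, so that one neuron attains zero loss. In the added-norm network of width $k=Mj$, index the neurons by pairs $(m,a)$ and set
\[
q_{(m,a)}=e_a,\qquad w_{(m,a)}=-\tfrac12e_m,\qquad \alpha_m=\tfrac12 .
\]
This point is a local minimum with loss $1/4$. It predicts the mean label $1/2$ on every input.
\end{example}

\begin{proof}
Let $\theta$ be a nearby point and $(A_m)=\Phi(\theta)$. On the inputs, $x^TAx=jA_{aa}+A_{bb}\pm2\sqrt jA_{ab}$. Put $\Delta_m=(A_m)_{dd}-(A_m)_{d-1,d-1}$. Average the squared error over the sign, then over $b$, then over $a$. Two numbers that differ by $1-\Delta_m$ have mean square at least $(1-\Delta_m)^2/4\ge1/4-\Delta_m/2$. Hence
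\[
M\Big(\cL_k(\theta)-\frac14\Big)\ge 2\sum_m\sum_{a\le j,\ b\ge d-1}(A_m)_{ab}^2-\frac12\sum_m\Delta_m .
\]
Let $v_i$ hold the first $j$ coordinates of $q_i$ and $u_i$ the last two, and put $\|u\|^2=\sum_i\|u_i\|^2$. The first double sum equals $\|\sum_iw_i\otimes v_i\otimes u_i\|^2$. At the given point the vectors $w_i\otimes v_i$ are orthogonal and have length $1/2$, so this sum is at least $(1/4-o(1))\|u\|^2$. Also $\sum_m\Delta_m\le\sum_i|\sum_mw_{im}|\,\|u_i\|^2\le(1/2+o(1))\|u\|^2$. The right side is therefore at least $(1/4-o(1))\|u\|^2\ge0$.
\end{proof}

To reduce the error, some neuron must turn toward the last two coordinates. This creates cross terms. With one output, a second copy of the neuron could cancel them by turning the other way. With $M$ outputs the cancellation must hold in each output, and $M$ copies with independent output weights cannot achieve it.

\section{Theoretical Limits: The Width Required for Global Optimality}\label{sec:main}

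\subsection{Main Theorems: Single Layer}

The obstruction in Example~\ref{ex} depends neither on those inputs nor on the choice of the norm.

\begin{theorem}[Lower Bounds]\label{thm:lower}
Fix any nondegenerate inputs. Suppose that either
\begin{enumerate}
\item the regressor is $\|x\|^2$ and $d\le k\le M(d-2)$, or
\item there are $s\ge1$ arbitrary regressors and $d\le k\le M(d-4\lceil\sqrt s\rceil)$.
\end{enumerate}
Then there are labels for which $\min\cL_k=0$ and $\cL_k$ has a local minimum $\theta_0$ with $\cL_k(\theta_0)>0$. From every initialization near $\theta_0$, gradient descent with a small enough step size converges to a point with loss $\cL_k(\theta_0)$.
\end{theorem}

The statement about gradient descent also holds for Example~\ref{ex}, by Lemma~\ref{lem:gd}. The next theorem shows that the bound $M(d-2)$ is almost exact.

\begin{theorem}[Matching Upper Bound]\label{thm:upper}
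Let $d\ge2$ and $k\ge M(d-2)+\min\{M,\binom{d+1}2\}$. Let $\ell$ be any $C^2$ function of $M$ symmetric matrices. Then every local minimum $\theta_0$ of $\ell\circ\Phi$ satisfies $\nabla\ell(\Phi(\theta_0))=0$. In particular, if $\ell$ is convex, every local minimum is global.
\end{theorem}

The squared loss is a convex function of $\Phi(\theta)$, so Example~\ref{ex} and Theorem~\ref{thm:upper} give the threshold.

\begin{corollary}\label{cor}
Let $d\ge3$ and $M,j\ge1$. The added-norm network of width $Mj$ has no spurious local minimum on any data set if and only if $j\ge d-1$. Moreover,
\[
M(d-2)+1\ \le\ \kappa(d,M)\ \le\ M(d-2)+\min\Big\{M,\binom{d+1}2\Big\}.
\]
Thus $\kappa(d,1)=d-1$, and $\kappa(d,M)\sim M(d-2)$ whenever $Md\to\infty$.
\end{corollary}

\subsection{Outline of the Proofs}

\begin{itemize}
\item \textbf{Step 1:} (Lemma~\ref{lem:confine}) We put the residual on a subspace $E$ that no neuron sees, and keep the tensors $w_i\otimes q_i$ independent. Turning toward $E$ then costs more than it gains, provided that the regressors cannot cancel the cross terms.

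\item \textbf{Step 2:} (Lemma~\ref{lem:subspaces}) Arbitrary regressors can cancel cross terms. We show that after discarding $O(\sqrt s)$ input directions, their restriction to some $E$ of dimension $O(\sqrt s)$ determines them. Any cancellation then shows up in the loss on $E$. This proves Theorem~\ref{thm:lower}.

\item \textbf{Step 3:} (Lemma~\ref{lem:clifford}) For $k\ge M(d-1)$ we find, at every point near a local minimum with nonzero residual, a family of directions whose total curvature is at most a constant times the squared gradient. The family moves some neuron in all $d$ directions.

\item \textbf{Step 4:} The Hessian at the minimum is not enough, since neurons with $w_i=0$ and $q_i=0$ are invisible to it. We apply Step 3 at minimizers of perturbed losses and pass to the limit. This shows that some neuron ranges over an open set while the network function stays fixed, which forces the residual to vanish. A separate count handles $M>\binom{d+1}2$.
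\end{itemize}

\subsection{Main Theorem: Deep Networks}

In the deep model of \cite{KLD}, layer $l\le L$ has $m_l$ neurons and maps $z\in\R^{h_{l-1}}$ to $(z^TA^{(l)}_jz)_{j\le h_l}$, where $A_j^{(l)}=Q^{(l)}\Lambda_j^{(l)}Q^{(l)T}$. Here $h_0=d$, the output $f$ is scalar ($h_L=1$), and no regressor is added. For $l<L$ let $\widetilde Q^{(l)}$ have the vectorized matrices $A_j^{(l)}$ as columns, and let $\widetilde Q^{(L)}=Q^{(L)}$. The objective is
\[
\mathcal F_\gamma=\frac1N\sum_{n=1}^N\big(y_n-f(x_n)\big)^2+\gamma\sum_{l=1}^L\big\|\widetilde Q^{(l)}\widetilde Q^{(l)T}-I\big\|^2 .
\]
Transposing any $\widetilde Q^{(l)}$ changes this only by a constant. Theorem F.1 of \cite{KLD} takes hidden widths $h_l=d^{2^{L-l}}$ and $m_l=h_{l-1}h_l$. It states that for large $\gamma$, every stationary point without negative curvature is a global minimum. This fails at those widths and at all larger ones of the form below.

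\begin{theorem}[Deep Networks]\label{thm:deep}
Let $L,d,h_1\ge2$ and $m_l\ge h_{l-1}h_l$ for all $l$. Fix inputs on which no nonzero form of degree $2^L$ vanishes. There are labels and a point $\theta_0$ that is a local minimum of $\mathcal F_\gamma$ for every $\gamma\ge0$, and is not global for any $\gamma>\frac1N\sum_ny_n^2$.
\end{theorem}

\noindent\textbf{Sketch of the proof:} We make all first-layer neurons equal. The penalty rewards a second singular value of $\widetilde Q^{(1)}$. But turning the neurons by $u$ creates one of size only $o(\|u\|)$, while the data term rises by a multiple of $\|u\|^2$. Appendix~\ref{app:deep} gives the proof.

\section{Conclusions and Future Work}

The added norm removes spurious local minima at $d-1$ neurons per output and no sooner. Neither the sharing of neurons nor a choice of $o(d^2)$ other regressors changes the leading term $Md$ as $d$ grows.

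Three questions remain. First, for $M\ge2$ Corollary~\ref{cor} leaves fewer than $M$ widths undecided, all strictly between $M(d-2)$ and $M(d-1)$. Second, Theorem~\ref{thm:upper} concerns local minima. It does not show that gradient descent avoids degenerate saddles or stays bounded. Third, our examples use special labels and non-strict minima, as does the example in \cite{KLD}. They limit guarantees that hold for all data and all initial distributions. Smaller widths may suffice for generic labels, and the deep penalty may still work from a well-chosen initialization.

\appendix

\section{Notations and Basic Results}\label{app:basic}

\begin{itemize}
\item $\Sym$ is the space of real symmetric $d\times d$ matrices, and $e_a$ is a standard basis vector.
\item $A\bullet B=\tr(A^TB)$ and $\|A\|^2=A\bullet A$. For tuples of matrices we sum over the components.
\item For $S\in\Sym$ and a subspace $V$, $S|_V$ is the bilinear form $S$ restricted to $V\times V$. For $\cS\subset\Sym$ we write $\cS|_V=\{S|_V:S\in\cS\}$.
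\item Functions on the inputs are vectors in $\R^N$, with $\langle f,g\rangle_N=\frac1N\sum_nf(x_n)g(x_n)$.
\end{itemize}

We use three standard facts about semialgebraic sets \cite[Chapters 2 and 9]{BCR}. A nonempty semialgebraic set of dimension $n$ is a smooth $n$-dimensional submanifold near one of its points. Projections do not increase dimension. A set that projects into a set of dimension $a$, with fibers of dimension at most $b$, has dimension at most $a+b$.

The next lemma is known; see \cite{AMA}. We include the short proof.

\begin{lemma}\label{lem:gd}
Let $\theta_0$ be a local minimum of a polynomial $\cL$. From every point near $\theta_0$, gradient descent with a small enough constant step size converges to a point with value $\cL(\theta_0)$.
\end{lemma}

\begin{proof}
Assume $\cL(\theta_0)=0$. On some ball $B(\theta_0,2r)$ we have $\cL\ge0$, the gradient is $\beta$-Lipschitz, and the \L{}ojasiewicz inequality $\|\nabla\cL\|\ge c\cL^\nu$ holds with $c>0$ and $\nu\in(0,1)$. Take a step of size at most $1/\beta$ from $\theta\in B(\theta_0,r)$ to $\theta^+$. Then $\theta^+\in B(\theta_0,2r)$ and $\cL(\theta)-\cL(\theta^+)\ge\frac12\|\nabla\cL(\theta)\|\,\|\theta^+-\theta\|$. If $\cL(\theta)=0$, then $\theta^+=\theta$. Otherwise concavity gives
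\[
\cL(\theta)^{1-\nu}-\cL(\theta^+)^{1-\nu}\ge\tfrac12(1-\nu)c\,\|\theta^+-\theta\| .
\]
Summing, a trajectory that starts close enough to $\theta_0$ has length less than $r/2$ and stays in $B(\theta_0,r)$. Its limit is stationary, so $\cL=0$ there by the \L{}ojasiewicz inequality.
\end{proof}

\section{Proof of the Lower Bounds}

Let $\ev:\Sym\to\R^N$ evaluate a quadratic form on the inputs. It is injective by nondegeneracy. Let $\mathcal H\subset\R^N$ be the span of the regressors, and put
\[
\cS=\ev^{-1}(\mathcal H),\qquad \mathcal P=\ev(\Sym)+\mathcal H .
\]
Then $\dim\cS\le s$. A complement of $\ev(\cS)$ in $\mathcal H$ is also a complement of $\ev(\Sym)$ in $\mathcal P$. Projecting along it gives a linear map $\pi:\mathcal P\to\Sym$ with $\pi\circ\ev=\mathrm{id}$ and $\pi(\mathcal H)=\cS$.

\begin{lemma}\label{lem:confine}
Suppose that subspaces $E\subset V\subset\R^d$ satisfy
\begin{enumerate}
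\item[(a)] if $S\in\cS$ and $S|_E=0$, then $S|_V=0$;
\item[(b)] $\dim\cS<\binom{\dim E+1}2$.
\end{enumerate}
Let $j=\dim V-\dim E$ and $d\le k\le Mj$. Then there are labels for which $\min\cL_k=0$ and $\cL_k$ has a local minimum with positive value.
\end{lemma}

\begin{proof}
Let $b_1,\dots,b_j$ be an orthonormal basis of $V'=V\cap E^\perp$. For each $a\le j$, partition $\{1,\dots,M\}$ into nonempty groups, using $k$ groups in total. This is possible because $j\le k\le Mj$. For each group in the $a$-th partition, take a neuron with $q_i=b_a$ and with $w_i$ the indicator vector of the group. Set $\alpha=0$ and call this point $\theta_0$. The tensors $w_i\otimes q_i$ are linearly independent, and every output equals $f^0=\ev(P)$, where $P=\sum_ab_ab_a^T$.

By (b) there is a nonzero $D\in\Sym$ that has range in $E$ and is orthogonal to $\cS$. Let $\rho\in\mathcal P$ satisfy $\langle\rho,f\rangle_N=D\bullet\pi(f)$ for all $f\in\mathcal P$. Taking $f=\ev(D)$ shows that $\rho\ne0$. Give every output the labels $f^0+\varepsilon\rho$, where $\varepsilon>0$. These labels are one quadratic form plus a combination of the regressors, so $d$ neurons fit them exactly. On the other hand, $\cL_k(\theta_0)=\varepsilon^2\|\rho\|_N^2>0$.

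Now let $\theta$ be near $\theta_0$. Let $v_i$ and $u_i$ be the orthogonal projections of $q_i$ onto $V'$ and $E$. Put $\|u\|^2=\sum_i\|u_i\|^2$ and $\delta^2=\sum_m\|f_m-f^0\|_N^2$. The neighborhood and the constants below do not depend on $\varepsilon$. For some $S_m\in\cS$,
\begin{equation}\label{eq:blocks}
\pi(f_m-f^0)=\sum_iw_{im}q_iq_i^T-P+S_m ,
\end{equation}
and this matrix has norm $O(\delta)$. Since $D\bullet P=D\bullet S_m=0$,
\begin{equation}\label{eq:gain}
M\big(\cL_k(\theta)-\cL_k(\theta_0)\big)=\delta^2-2\varepsilon\sum_{m,i}w_{im}u_i^TDu_i\ge\delta^2-C_1\varepsilon\|u\|^2 .
\end{equation}
The $E\times E$ block of \eqref{eq:blocks} gives $\|S_m|_E\|=O(\delta+\|u\|^2)$. By (a), $S_m|_V$ is a linear function of $S_m|_E$, so it obeys the same bound. The $V'\times E$ block then gives
\[
\Big\|\sum_iw_i\otimes v_i\otimes u_i\Big\|=O(\delta+\|u\|^2).
\]
Near $\theta_0$, the matrix with columns $w_i\otimes v_i$ has its $k$-th singular value bounded away from zero. So the left side is at least a positive constant times $\|u\|$. As $u\to0$ when $\theta\to\theta_0$, we get $\|u\|\le C_2\delta$ on a smaller neighborhood. For $\varepsilon<1/(C_1C_2^2)$, the right side of \eqref{eq:gain} is nonnegative there.
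\end{proof}

\begin{lemma}\label{lem:subspaces}
Let $t\ge1$ be an integer, $d>4t$ and $\dim\cS\le t^2$. Then there are subspaces $E\subset V$ that satisfy (a) and (b), with $\dim E=2t$ and $\dim V\ge d-2t$.
\end{lemma}

\begin{proof}
Choose a subspace $V\subset\R^d$ that minimizes
\[
\dim\cS|_V+\frac t2(d-\dim V),
\]
and put $n=\dim V$. Comparison with $\R^d$ gives $\frac t2(d-n)\le t^2$, so $n\ge d-2t>2t$.

For $r\ge1$, let $X_r$ be the set of forms of rank $r$ in $\cS|_V$, and suppose that it is nonempty. Take $S\in X_r$ near which $X_r$ is a manifold of dimension $\dim X_r$. A tangent vector at $S$ to the forms of rank $r$ vanishes on $\ker S\times\ker S$. So the tangent space of $X_r$ lies in the kernel of the restriction map $\cS|_V\to\cS|_{\ker S}$. The subspace $\ker S$ has codimension $r$ in $V$, so by minimality this kernel has dimension at most $tr/2$. Thus
\[
\dim X_r\le c_r:=\min\{tr/2,\ t^2\},
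\]
and the forms of unit norm in $X_r$ make up a set of dimension at most $c_r-1$.

Fix $S\in X_r$, and consider the tuples $(\xi_1,\dots,\xi_t,\zeta_1,\dots,\zeta_t)\in V^{2t}$ with
\begin{equation}\label{eq:iso}
S(\xi_a,\zeta_b)=0\quad\text{for all }a,b .
\end{equation}
The condition that the functionals $S(\xi_a,\cdot)$ span a space of dimension $h\le\min\{t,r\}$ has codimension $(t-h)(r-h)$. Given such $\xi_a$, \eqref{eq:iso} imposes $th$ independent linear conditions on the $\zeta_b$. The total codimension is $(t-h)r+h^2$. If $r\le2t$, this is at least $tr-r^2/4\ge tr/2$. If $r\ge2t$, it is at least $2t(t-h)+h^2\ge t^2$. So the solutions of \eqref{eq:iso} have dimension at most $2tn-c_r$.

It follows that the tuples that solve \eqref{eq:iso} for some nonzero $S\in\cS|_V$ have dimension at most $2tn-1$. Choose a linearly independent tuple outside this set, and let $E$ be its span. No nonzero element of $\cS|_V$ vanishes on $E$, which is (a). Condition (b) holds because $t^2<t(2t+1)$.
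\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In the first case $\cS=\R I$, and Lemma~\ref{lem:confine} applies with $V=\R^d$ and any plane $E$. In the second case put $t=\lceil\sqrt s\rceil$. The assumption on $k$ forces $d>4t$, so Lemma~\ref{lem:subspaces} gives subspaces with $j\ge d-4t$, and Lemma~\ref{lem:confine} applies again. Lemma~\ref{lem:gd} gives the statement about gradient descent.
\end{proof}

\section{Proof of the Upper Bound}

Let $\theta_0$ minimize $\ell\circ\Phi$ on an open neighborhood $\mathcal U$. Put $A=\Phi(\theta_0)$ and $R=(R_m)=\nabla\ell(A)$, and write $R(w)=\sum_mw_mR_m$ for $w\in\R^M$. Every $\theta\in\mathcal U$ with $\Phi(\theta)=A$ is also a local minimum. Its first-order conditions in $\alpha_m$, $w_{im}$ and $q_i$ are
\begin{equation}\label{eq:first}
\tr R_m=0,\qquad q_i^TR_mq_i=0,\qquad R(w_i)q_i=0 .
\end{equation}
We assume $R\ne0$. We derive a contradiction first for $k\ge M(d-1)$, and then for $k\ge M(d-2)+\binom{d+1}2$. Together these prove Theorem~\ref{thm:upper}.

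\subsection{Clifford Directions}

Freeze the output weights at their values in $\theta_0$. Let $\Pi$ be the orthogonal projection of $\Sym$ onto the traceless matrices, and define
\[
F(Q)=\big(\Pi(Q\Lambda_mQ^T)\big)_{m=1}^M,\qquad Q\in\R^{d\times k}.
\]
Take real symmetric $p\times p$ matrices $\Gamma_1,\dots,\Gamma_d$ with $\Gamma_a\Gamma_b+\Gamma_b\Gamma_a=2\delta_{ab}I$. For example, with $p=2^d$,
\[
\Gamma_a=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(a-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(d-a)} .
\]
For $\sigma\in\R^p$, let $G_\sigma\in\R^{d\times p}$ have rows $(\Gamma_a\sigma)^T$. Then
\begin{equation}\label{eq:cliff}
G_\sigma G_\tau^T+G_\tau G_\sigma^T=2(\sigma^T\tau)I,\qquad G_\sigma\tau=G_\tau\sigma .
\end{equation}
In particular, $G_\sigma$ has operator norm $\|\sigma\|$, and it is onto if $\sigma\neq0$.

Given $T=[t_1,\dots,t_k]\in\R^{p\times k}$ with $\|T\|=1$, define the directions $U_b=G_{e_b}T\in\R^{d\times k}$ for $b\le p$. The $i$-th column of $U_b$ is $G_{t_i}e_b$. Hence $\sum_bU_b\Lambda_mU_b^T=\sum_iw_{im}\|t_i\|^2I$, and
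\begin{equation}\label{eq:sum}
\sum_bF(U_b)=0,\qquad \sum_b\|U_b\|^2=d .
\end{equation}

\begin{lemma}\label{lem:clifford}
Let $k\ge M(d-1)$ and $Q\in\R^{d\times k}$. Let $R'$ be a nonzero tuple of traceless symmetric matrices, and put $\mu=\max_{\|U\|\le1}R'\bullet DF(Q)[U]$. Then there is $T$ with $\|T\|=1$ such that $\|DF(Q)[U_b]\|\le\mu/\|R'\|$ for all $b$.
\end{lemma}

\begin{proof}
In $(\R^{d\times p})^M$, consider the tuples $(G_{\tau_1},\dots,G_{\tau_M})$ and the tuples $(R'_1G_\tau,\dots,R'_MG_\tau)$. The first kind form a subspace of dimension $Mp$. The second kind form one of dimension $p$, because their norm is $\|\tau\|\,\|R'\|$. The two subspaces are orthogonal, because \eqref{eq:cliff} gives $G_\sigma\bullet R'_mG_\tau=(\sigma^T\tau)\tr R'_m=0$. So their sum has codimension $p(M(d-1)-1)<pk$. Hence there are $T$ of unit norm and vectors $\tau,\tau_1,\dots,\tau_M$ with
\[
Q\Lambda_mT^T=G_{\tau_m}+R'_mG_\tau\quad\text{for all }m .
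\]
By \eqref{eq:cliff}, the terms $G_{\tau_m}$ contribute only multiples of $I$ to the derivative. Therefore
\[
DF(Q)[G_\sigma T]=\big(\Pi(G_\sigma G_\tau^TR'_m+R'_mG_\tau G_\sigma^T)\big)_{m=1}^M .
\]
For unit $\sigma$ this has norm at most $2\|\tau\|\,\|R'\|$. If $\tau=0$ we are done. Otherwise take $\sigma=\tau/\|\tau\|$, for which the derivative equals $2\|\tau\|R'$. As $\|G_\sigma T\|\le1$, we get $2\|\tau\|\,\|R'\|^2\le\mu$, which proves the claim.
\end{proof}

\subsection{The Case $k\ge M(d-1)$}

Let $Q_0$ be the input weights of $\theta_0$, and put $\Delta(Q)=F(Q)-F(Q_0)$. For $Q$ near $Q_0$, choose $\alpha$ so that the traces of the components of $\Phi$ are unchanged. The resulting point lies in $\mathcal U$, and $\Phi=A+\Delta(Q)$ there. By minimality and Taylor's theorem for $\ell$, there are $C>0$ and an open ball $\mathcal B$ around $Q_0$ on which
\[
g(Q):=R\bullet\Delta(Q)+C\|\Delta(Q)\|^2\ \ge\ \|\Delta(Q)\|^2 .
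\]
The zero set of $g$ in $\mathcal B$ is the nonempty semialgebraic set $Z=\{Q\in\mathcal B:\Delta(Q)=0\}$. Every point of $Z$ satisfies \eqref{eq:first}.

Put $R_Q=R+2C\Delta(Q)$, a traceless tuple. Since $F$ is a homogeneous quadratic map,
\[
Dg(Q)[U]=R_Q\bullet DF(Q)[U],\qquad
D^2g(Q)[U,U]=2C\|DF(Q)[U]\|^2+2R_Q\bullet F(U).
\]
If $R_Q\ne0$, then Lemma~\ref{lem:clifford} and \eqref{eq:sum} give a unit $T$, depending on $Q$, with
\begin{equation}\label{eq:curv}
\sum_bD^2g(Q)[U_b,U_b]\le 2Cp\,\frac{\|\nabla g(Q)\|^2}{\|R_Q\|^2}.
\end{equation}

Choose $Q_*\in Z$ near which $Z$ is a smooth submanifold. Let $P$ be the orthogonal projection onto its normal space at $Q_*$. On a small closed ball $\mathcal K\subset\mathcal B$ centered at $Q_*$, the function $\dist(\cdot,Z)^2$ is smooth, and its Hessian at $Q_*$ is $2P$. Fix $\varepsilon>0$ and set
\[
\psi(Q)=\dist(Q,Z)^2-\varepsilon\|Q-Q_*\|^2 .
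\]
For $\eta>0$, let $Q_\eta$ minimize $g-\eta\psi$ on $\mathcal K$. Comparison with $Q_*$ gives $0\le g(Q_\eta)\le\eta\psi(Q_\eta)$. So every limit point of $Q_\eta$ as $\eta\to0$ lies in $Z$ and has $\psi\ge0$. The only such point is $Q_*$. Thus $Q_\eta\to Q_*$ and $R_{Q_\eta}\to R\ne0$. For small $\eta$ the minimizer is interior, so
\[
\nabla g(Q_\eta)=\eta\nabla\psi(Q_\eta)=O(\eta),\qquad D^2g(Q_\eta)\succeq\eta D^2\psi(Q_\eta).
\]
Apply \eqref{eq:curv} at $Q_\eta$ and divide by $\eta$. This gives a unit $T$ with $\sum_bD^2\psi(Q_\eta)[U_b,U_b]\le O(\eta)$. Let $\eta\to0$ along a subsequence on which $T$ converges. By \eqref{eq:sum}, the limit satisfies
\[
\sum_b\|PU_b\|^2\le\varepsilon d .
\]
Now let $\varepsilon\to0$ and use compactness again. We obtain a unit $T$ for which every $U_b$ is tangent to $Z$ at $Q_*$.

Pick $i$ with $t_i\ne0$. The $i$-th columns $G_{t_i}e_b$ of these tangent vectors span $\R^d$. So the map $Z\to\R^d$, $Q\mapsto q_i$, is a submersion at $Q_*$, and its image contains an open set. By \eqref{eq:first}, each form $q^TR_mq$ vanishes on that set. Hence $R=0$, a contradiction. \qed

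\subsection{The Case $k\ge M(d-2)+\binom{d+1}2$}

At $\theta_0$, choose $c\in\R^k$ with $\sum_ic_iq_iq_i^T=0$ whose support $J$ contains the support of every such relation. The matrices $q_iq_i^T$ with $i\notin J$ are linearly independent. By \eqref{eq:first} they are orthogonal to a nonzero $R_m$, so there are fewer than $\binom{d+1}2$ of them. Hence $|J|>M(d-2)$.

Replacing each $w_i$ by $w_i+c_iz$, with $z\in\R^M$ small, leaves $\Phi$ unchanged. So \eqref{eq:first} gives $R(w_i+c_iz)q_i=0$ for all small $z$. Thus every $q_i$ with $i\in J$ lies in $\bigcap_m\ker R_m$. This space has dimension at most $d-2$, because a nonzero traceless symmetric matrix has rank at least two. Make the replacement with a generic small $z$, so that $R(w_i)\ne0$ for all $i\in J$. The new point is still a local minimum.

Since $|J|>M(d-2)$, there is a nonzero $t\in\R^k$, supported in $J$, with $\sum_it_iw_i\otimes q_i=0$. The derivative of $\Phi$ with respect to $Q$ therefore vanishes in the directions $e_at^T$. Let $H\succeq0$ be the Hessian of $\ell\circ\Phi$ with respect to $Q$. For $U=[u_1,\dots,u_k]$,
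\[
H[e_at^T,U]=2\sum_it_i\,e_a^TR(w_i)u_i .
\]
So $\sum_aH[e_at^T,e_at^T]=2\sum_it_i^2\tr R(w_i)=0$. As $H\succeq0$, every $e_at^T$ lies in the kernel of $H$. The display then gives $t_iR(w_i)=0$ for all $i$, a contradiction. \qed

\section{Proof of the Main Theorem on Deep Networks}\label{app:deep}

Up to an additive constant, the penalty on a matrix with singular values $\sigma_j$ is $\sum_j(\sigma_j^4-2\sigma_j^2)$. We use this normalization. Each term is at least $-1$, with equality at $\sigma_j=1$.

\textbf{The point.} In the first layer, give every neuron the weights $q_i=e_1$ and $w_i=e_1/m_1$. Then $A_1^{(1)}=e_1e_1^T$, the other $A_j^{(1)}$ vanish, and the penalty is $-1$. For $1<l<L$, take $A_1^{(l)}=e_1e_1^T$, extend it to $\min\{h_l,\binom{h_{l-1}+1}2\}$ orthonormal symmetric matrices, and set any remaining ones to zero. This takes at most $h_{l-1}h_l$ neurons. In the last layer take $Q^{(L)}=[I,0]$ and $\Lambda^{(L)}=\diag(e_1)$. Call this point $\theta_0$.

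Each layer $l\ge2$ is at a global minimum of its penalty. Together these layers compute $g(z)=z_1^K$, where $K=2^{L-1}\geq2$. So the network computes $f^0(x)=(e_1^Tx)^{2K}$.

\textbf{The labels.} For a form $f$ of degree $2K$, put $\lambda(f)=\sum_{a\ge2}\partial_a^2f(e_1)$. By the assumption on the inputs, there is $\rho\in\R^N$ with $\langle\rho,f\rangle_N=\lambda(f)$ for all such $f$. Set $y=f^0-\rho/2$. Since $\lambda(f^0)=0$, the data term equals
\[
\tfrac14\|\rho\|_N^2+\|f-f^0\|_N^2+\lambda(f).
\]

\textbf{The data term.} Let $\theta\to\theta_0$, with all layers varying. In the first layer write $q_i=(v_i,u_i)\in\R\times\R^{d-1}$ and $\|u\|^2=\sum_i\|u_i\|^2$, and put
\[
a=\sum_iv_i^2w_i\to e_1,\qquad b_j=\sum_iw_{ij}v_iu_i=O(\|u\|).
\]
Let $g$ again denote the function computed by layers $2,\dots,L$. The chain rule gives
\[
\lambda(f)=2\sum_i\big(\nabla g(a)^Tw_i\big)\|u_i\|^2+4\sum_{j,j'}\partial_j\partial_{j'}g(a)\,b_j^Tb_{j'} .
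\]
Here $\nabla g(a)^Tw_i\to K/m_1$ and $\nabla^2g(a)\to K(K-1)e_1e_1^T\succeq0$. So the data term exceeds its value at $\theta_0$ by at least $(2K/m_1-o(1))\|u\|^2$.

\textbf{The penalty.} For $j\ge2$, put $\widetilde w_{ij}=w_{ij}-(a_j/a_1)w_{i1}$. Then $\widetilde w_{ij}=o(1)$ and $\sum_i\widetilde w_{ij}v_i^2=0$. Hence
\[
A_j^{(1)}-\frac{a_j}{a_1}A_1^{(1)}=\sum_i\widetilde w_{ij}\big(q_iq_i^T-v_i^2e_1e_1^T\big)=o(1)\,\|u\| .
\]
So $\widetilde Q^{(1)}$ is within $o(1)\|u\|$ of a matrix of rank one, and $\sum_{j\ge2}\sigma_j^2=o(1)\|u\|^2$ by the Eckart--Young theorem. The first-layer penalty is therefore at least $-1-o(1)\|u\|^2$. The other penalties cannot decrease. For each fixed $\gamma\ge0$ we conclude that, near $\theta_0$,
\[
\mathcal F_\gamma(\theta)-\mathcal F_\gamma(\theta_0)\ge\big(2K/m_1-o(1)\big)\|u\|^2\ge0 .
\]

\textbf{A better point.} Change the first layer so that $A_1^{(1)}=e_1e_1^T$, $A_2^{(1)}=e_2e_2^T$ and the rest vanish. Set $\Lambda^{(L)}=0$, and keep all other weights as in $\theta_0$. The penalty drops by $1$, and the data term becomes $\frac1N\sum_ny_n^2$. So $\theta_0$ is not global when $\gamma>\frac1N\sum_ny_n^2$. \qed

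\end{document}
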